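\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\boxit}[1]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}
\newcommand{\llem}[2]{\boxit{\begin{lemma}\label{#1}\rm #2\end{lemma}}}
\newcommand{\lthm}[2]{\boxit{\begin{theorem}\label{#1}\rm #2\end{theorem}}}
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\td}{\vartheta_d}
\newcommand{\hs}{\widehat{\sigma}}

\title{Noise as the Source of Evaluation Complexity:\\
The Exact Cost of Minimization with Derivatives of All Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One exact evaluation of all its derivatives determines an analytic objective
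function. We ask how many evaluations are needed to find an approximate
minimizer when every derivative carries intrinsic absolute noise. For
deterministic methods, we give the answer up to universal constants, uniformly in
the number of available derivatives. When this number is large, the complexity is
entirely due to noise, and we also compute its leading constant. This constant
changes form when the noise level is the gradient tolerance raised to the power
$\pi/(\pi-2)$. For larger noise, a trust-region method using Taylor models is
asymptotically optimal. For smaller noise, corrected models can be trusted
further, by a factor which tends to $4/\pi$, and no method does better.
\end{abstract}

\section{Introduction}

Suppose that a minimization method may request as many derivatives of the
objective function as it wishes, but that each of them is only known up to an
absolute error $\td$. How many evaluations does the method need? If $\td=0$ and
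the objective is analytic, one evaluation is enough. Whatever complexity remains
for $\td>0$ is therefore caused by noise alone.

This noise model is that of Bellavia, Gurioli, Morini and Toint \cite{BGMT}.
Building on \cite{CGTtr}, they propose a trust-region algorithm using $q$
derivatives, which either finds a $q$-th order $\epsilon$-approximate minimizer
or is stopped by noise, in $O(\epsilon^{-(q+1)})$ evaluations. The order $q$ is
arbitrary but fixed, and the main effect of noise on their bound is to lower it
by forcing early termination. Their accuracy test suggests a second effect. It
bounds the error of a Taylor model in a ball of radius $t$ by
$\td\sum_\ell t^\ell/\ell!$, a quantity which does not decrease with the degree.
Noise should thus limit the size of a useful trust region, however smooth the
objective. This does not tell us whether other models or other algorithms are
subject to the same limit.

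Earlier work does not appear to address this point. Noisy trust-region methods of
orders one and two are analyzed in \cite{SN,CBS}, and \cite{BCS} is a recent
survey. With $p$ exact derivatives, $O(\epsilon^{-(p+1)/p})$ evaluations suffice
for first-order points \cite{Birgin}, and $O(\epsilon^{-q(p+1)/p})$ for order $q$
\cite{CGTstrong}. Carmon, Duchi, Hinder and Sidford \cite{CDHS} prove that the
former bound is optimal, even for randomized methods, up to a factor which is
polynomial in $p$. Their example hides information where a smooth function
vanishes identically, which an analytic function cannot do. Bounds for stochastic
derivatives of fixed degree are given in \cite{Arjevani} for unbiased errors and
in \cite{SB} for biased ones. Finally, it is known in approximation theory that
noise restricts analytic extrapolation \cite{DT,Tref}, with a range depending
logarithmically on the noise for entire functions \cite{BDM}. These last results
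concern the recovery of a function from samples and do not bound the cost of
minimizing it.

\medskip\noindent{\bf Contributions.}
Let $N$ be the smallest worst-case number of evaluations with which a
deterministic method can return, in any dimension, a point where the gradient has
norm at most $\sigma$. Let $L$ be a common Lipschitz constant for the $p\le\infty$
available derivatives and let $D$ bound the initial optimality gap. We first show
(Theorem~\ref{th:order}) that, for $256\,\td\le\sigma\le L$,
\[
1+N \asymp 1+\frac{D}{\sigma\,\min\big[\log(\sigma/\td),\;p\,(\sigma/L)^{1/p}\big]},
\]
with constants independent of all parameters, including $p$. Our main result
(Theorem~\ref{th:exact}) is that, if $\td=\sigma^a$ with $a>1$, $\sigma\to0$ and
$p\gg|\log\sigma|$, then
\begin{equation}\label{Gamma}
N=(1+o(1))\,\frac{D}{\Gamma(a)\,\sigma\,|\log\sigma|},
\quad\mbox{where}\quad
\Gamma(a)=\max_{0<\alpha\le\pi/4}\Big(\frac{4a\alpha}{\pi}-1\Big)\cot\alpha .
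\end{equation}
The Taylor error estimate recalled above leads to the constant $a-1$, which
equals $\Gamma(a)$ if and only if $a\le\pi/(\pi-2)\approx2.75$. Both theorems
cover approximate minimizers of any order with a prescribed small optimality
radius. Their upper bounds use no function values, while their lower bounds allow
exact ones.

As in \cite{BGMT}, only evaluations are counted, and the work needed to build and
minimize models of high degree is ignored. Our algorithm serves to determine what
the data permit and is not proposed as a practical method.

\medskip\noindent{\bf Outline.}
Section~\ref{s:context} defines the problem. Section~\ref{s:algo} presents the
algorithm, and Section~\ref{s:lower} constructs worst-case examples and derives
the complexity theorems. Section~\ref{s:concl} concludes.

\medskip\noindent{\bf Basic notations.}
Vector norms are Euclidean. For a symmetric tensor $S$ of order $\ell$, we set
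$\|S\|=\max_{\|v\|=1}|S[v]^\ell|$, which is also its norm as a multilinear form.
Logarithms are natural and $\sinc t=\sin t/t$. We write $g\prec(M,\gamma)$ on a
set if $\|\nabla^\ell g\|\le M\gamma^\ell$ on that set for all $\ell\ge0$. By
Leibniz' rule,
\begin{equation}\label{leibniz}
g_1\prec(M_1,\gamma_1)\ \mbox{ and }\ g_2\prec(M_2,\gamma_2)
\quad\mbox{imply}\quad g_1g_2\prec(M_1M_2,\gamma_1+\gamma_2).
\end{equation}
A function is \emph{band-limited} if it is entire, of exponential type and bounded
on $\R$. If its type is at most $\gamma$ and its bound is $M$, Bernstein's
inequality \cite[Chapter~11]{Boas} states that $g\prec(M,\gamma)$ on $\R$.

\section{Noisy Derivatives and High-Order Approximate Minimizers}\label{s:context}

We wish to minimize $f:\R^n\to\R$, starting from $x_0=0$. Given
$p\in\{1,2,\ldots\}\cup\{\infty\}$ and $L,D>0$, we assume the following.

\smallskip\noindent{\bf AS.1:} $f$ is $p$ times continuously differentiable.

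\smallskip\noindent{\bf AS.2:} $\nabla^jf$ is Lipschitz continuous with constant
$L$ for every integer $j$ with $1\le j\le p$.

\smallskip\noindent{\bf AS.3:} $f(0)-\inf f\le D$.

\smallskip\noindent
An \emph{evaluation} at $x$ returns a number $\overline f(x)$ and symmetric tensors
$\overline{\nabla^jf}(x)$ such that
\begin{equation}\label{noise}
|\overline f(x)-f(x)|\le\vartheta_f
\quad\mbox{and}\quad
\|\overline{\nabla^jf}(x)-\nabla^jf(x)\|\le\td\quad(1\le j\le p).
\end{equation}
The errors are otherwise arbitrary.

Let $q\le p$ be a positive integer, $\epsilon\in(0,1]^q$ and $\delta\in(0,1]$.
Following \cite{CGTtr,BGMT}, we call $x$ a $q$-th order
\emph{$(\epsilon,\delta)$-approximate minimizer} if
\begin{equation}\label{approx}
\phi_{f,j}^\delta(x):=\max_{\|d\|\le\delta}
\Big(-\sum_{\ell=1}^j\frac{1}{\ell!}\nabla^\ell f(x)[d]^\ell\Big)
\le\epsilon_j\frac{\delta^j}{j!}\qquad(1\le j\le q).
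\end{equation}
The \emph{evaluation complexity} $N$ is the least integer with the following
property: for every $n$, some deterministic algorithm returns a point satisfying
\eqref{approx} after at most $N$ evaluations, for all $f$ satisfying AS.1--AS.3
and all errors satisfying \eqref{noise}. The algorithm knows all the parameters.
It may evaluate $f$ anywhere and may return a point at which it has not done so.

The tolerances enter our results through the two numbers
\begin{equation}\label{sigma}
\sigma=\min_{1\le j\le q}\frac{\epsilon_j\delta^{j-1}}{j!}
\quad\mbox{and}\quad
\kappa=\frac{L\delta}{\min_j\epsilon_j},
\end{equation}
and we will need $\kappa$ to be small. This is no restriction if $q=1$, because
\eqref{approx} then reads $\|\nabla f(x)\|\le\epsilon_1=\sigma$ for every $\delta$.
If $q>1$, we regard $\delta$ as prescribed. A radius of the order of
$\min_j\epsilon_j$ is what the analysis of \cite{BGMT} guarantees. The next lemma
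shows that $\sigma$ acts as a gradient tolerance for every order.

\llem{l:slope}{Suppose that AS.1 and AS.2 hold and that $\kappa<1$. Define
$\Omega_f(x)=f(x)-\min_{\|d\|\le\delta}f(x+d)$.

(i) If $\Omega_f(x)\le(1-\kappa)\sigma\delta$, then \eqref{approx} holds.

(ii) If $\min_{\|d\|\le\delta}\|\nabla f(x+d)\|>(1+\kappa)\sigma$, then
\eqref{approx} fails.}

\begin{proof}
Taylor's theorem gives
\begin{equation}\label{phiOmega}
|\phi_{f,j}^\delta(x)-\Omega_f(x)|\le\frac{L\delta^{j+1}}{(j+1)!}
\le\kappa\,\epsilon_j\frac{\delta^j}{j!},
\end{equation}
and (i) follows because $\sigma\delta\le\epsilon_j\delta^j/j!$. For (ii), choose
$c$ strictly between the two sides of the assumed inequality and minimize
$f(x+d)+c\|d\|$ over $\|d\|\le\delta$. At an interior minimizer we would have
$\|\nabla f(x+d)\|\le c$. The minimizer is therefore on the boundary, and
$\Omega_f(x)\ge c\delta$. If $j$ achieves the minimum defining $\sigma$, then
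\eqref{phiOmega} yields
$\phi_{f,j}^\delta(x)\ge(c-\kappa\sigma)\delta>\sigma\delta=\epsilon_j\delta^j/j!$.
\end{proof}

\section{A Trust-Region Algorithm with Noise-Limited Radius}\label{s:algo}

\subsection{Bounding the error of the model}

A Taylor polynomial built from noisy derivatives may violate AS.2 by a wide
margin at large distances. We thus prefer models which respect this assumption.
Given an evaluation at $x$, we call $m$ a \emph{compatible model} if it satisfies
AS.1 and AS.2 and if
\[
\|\overline{\nabla^jf}(x)-\nabla^jm(x)\|\le\td\qquad(1\le j\le p).
\]
The set of compatible models is determined by the data, and it is not empty since
it contains $f$. Selecting an arbitrary element consistent with the data is a
standard device of optimal recovery \cite{MR}.

To bound the resulting error, we use the two-constants theorem
\cite[Section~4.3]{Ransford}, as is customary in the study of analytic
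continuation (see \cite{Tref}). Consider a function which is holomorphic in a
neighbourhood of a closed half-disc, with modulus at most $A_1$ on the semicircle
and at most $A_2$ on the diameter. The theorem states that its modulus at $w$ is
at most $A_1^{H(w)}A_2^{1-H(w)}$, where $H$ is the bounded harmonic function equal
to one on the semicircle and to zero on the diameter.

\llem{l:model}{Suppose that AS.1 and AS.2 hold, that $m$ is a compatible model at
$x$ and that $\|s\|\le t$. Then
\begin{equation}\label{err1}
\|\nabla f(x+s)-\nabla m(x+s)\|\le2\td\,e^t+2L\frac{t^p}{p!},
\end{equation}
the last term being absent if $p=\infty$. Suppose in addition that $0<\td\le L$,
$p\ge2$, $\tau\in(0,1]$ and $(1+\tau)^{p-2}\ge L/\td$. Then, for every
$\alpha\in(0,\pi/4]$,
\begin{equation}\label{err2}
\|\nabla f(x+s)-\nabla m(x+s)\|
\le\frac{10L}{\tau^2}\Big(\frac{\td}{L}\Big)^{4\alpha/\pi}e^{(\tan\alpha+2\tau)t}.
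\end{equation}}

\begin{proof}
The case $p=\infty$ follows by using arbitrarily large finite degrees, so we
assume that $p$ is finite. The derivatives of $f-m$ of degrees one to $p$ have
norm at most $2\td$ at $x$ and are $2L$-Lipschitz. Expanding $\nabla(f-m)$ at $x$
gives \eqref{err1}.

For unit vectors $u$ and $v$, define
\[
E(t)=\nabla^2(f-m)(x+tu)[u,v]
\quad\mbox{and}\quad
\widehat E(w)=\int_0^\infty E(t)e^{-wt}\,dt .
\]
Since $|E|\le2L$, the function $\widehat E$ is holomorphic for
$\operatorname{Re}w>0$, and $|\widehat E(w)|\le2L/\tau$ for
$\operatorname{Re}w\ge\tau$. Integrating by parts $p-1$ times, we find that
\[
\widehat E(w)=\sum_{j=0}^{p-2}\frac{E^{(j)}(0)}{w^{j+1}}
+\frac{1}{w^{p-1}}\int_0^\infty E^{(p-1)}(t)e^{-wt}\,dt,
\]
where $|E^{(j)}(0)|\le2\td$ and $|E^{(p-1)}|\le2L$ almost everywhere. Hence, if
$\operatorname{Re}w\ge\tau$ and $|w|\ge1+\tau$,
\begin{equation}\label{outer}
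|\widehat E(w)|\le\frac{2\td(1+\tau)+2L(1+\tau)^{2-p}}{\tau|w|}
\le\frac{6\td}{\tau|w|}.
\end{equation}
Now consider the half-disc of points $w=\tau+(1+\tau)z$ with $|z|\le1$ and
$\operatorname{Re}z\ge0$. The bound \eqref{outer} applies on its semicircle, and
$H(w)=\frac4\pi\operatorname{Re}\arctan z$. The level curve $\mathcal C$ on which
$H=4\alpha/\pi$ is the circular arc through $z=-i$, $z=\tan\alpha$ and $z=i$. Its
length is at most $2\pi$, and on it we have
\[
\tau\le\operatorname{Re}w\le\tan\alpha+2\tau
\quad\mbox{and}\quad
|\widehat E(w)|\le\frac{6L}{\tau}\Big(\frac{\td}{L}\Big)^{4\alpha/\pi}.
\]
The integral in the Laplace inversion formula
\[
\int_0^tE(t')\,dt'=\frac1{2\pi i}\int_{\operatorname{Re}w=\tau}
\frac{\widehat E(w)}{w}\,e^{wt}\,dw
\]
converges absolutely by \eqref{outer}. In its path, we replace the diameter of the
half-disc by $\mathcal C$. This arc contributes at most
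$6L\tau^{-2}(\td/L)^{4\alpha/\pi}e^{(\tan\alpha+2\tau)t}$. By \eqref{outer}, the
two remaining rays together contribute at most $2\td\,e^{\tau t}/\tau$. Finally,
$\int_0^tE$ differs from $v^\top\nabla(f-m)(x+tu)$ by at most $2\td$. Adding these
three terms and using $\td\le L(\td/L)^{4\alpha/\pi}$ gives \eqref{err2}.
\end{proof}

\subsection{The complete algorithm}

Because Lemma~\ref{l:model} bounds the error in advance, the trust-region radius
$\Delta$ can be fixed and no acceptance test is needed.

\boxit{{\bf Algorithm 3.1: Trust region with compatible models}
\begin{description}
\item[Step 0: Initialization.] A radius $\Delta\ge\delta$ and an accuracy
$\omega>0$ with $\kappa+2\omega<1$ are given. Set $x_0=0$, $k=0$ and
$I=\lfloor\Delta/\delta\rfloor$.
\item[Step 1: Model.] Perform one evaluation at $x_k$ and select, by any fixed
rule, a compatible model $m_k$. Set $y_0=x_k$.
\item[Step 2: Step computation and termination test.] For $i=0,\ldots,I-1$,
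compute a global minimizer $y_{i+1}$ of $m_k(y)$ subject to $\|y-y_i\|\le\delta$,
and terminate with $y_i$ if
\[
m_k(y_i)-m_k(y_{i+1})\le(1-\kappa-\omega)\sigma\delta.
\]
\item[Step 3: New iterate.] Set $x_{k+1}=y_I$, replace $k$ by $k+1$ and return to
Step~1.
\end{description}}

\llem{l:upper}{Suppose that AS.1--AS.3 hold and that
$\|\nabla f(y)-\nabla m_k(y)\|\le\omega\sigma$ whenever $\|y-x_k\|\le\Delta$. Then
Algorithm~3.1 returns a point satisfying \eqref{approx}, and its number of
evaluations is at most
\[
1+\frac{D}{(1-\kappa-2\omega)\,\sigma\,\delta\lfloor\Delta/\delta\rfloor}.
\]}

\begin{proof}
All the balls used in Step~2 lie in the trust region. The decreases of $f$ and of
$m_k$ from the centre of such a ball to any of its points therefore differ by at
most $\omega\sigma\delta$. At termination we thus have
$\Omega_f(y_i)\le(1-\kappa)\sigma\delta$, and Lemma~\ref{l:slope}(i) applies. Every
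iteration which reaches Step~3 decreases $f$ by more than
$I(1-\kappa-2\omega)\sigma\delta$, and the bound follows from AS.3.
\end{proof}

\section{Worst-Case Examples and Optimal Evaluation Complexity}\label{s:lower}

Our lower bounds follow the pattern of \cite{NY,CDHS}: the variables form a chain,
and an adversary reveals one of them per evaluation. Two new difficulties arise.
The links of the chain must be analytic, so they have to be hidden below the noise
level. Moreover, no constant factor may be lost, although the analytic functions
which emerge fastest from the noise continue to grow long after doing so. We
therefore design a chain whose slope and depth are unaffected by this growth.

\subsection{Building a chain}

Fix $\eta\in(0,\frac14]$ and an odd integer $\nu\ge1$.

\llem{l:V}{There exist a band-limited function $\chi$ and constants $\chi_\pm$ such
that $0<\chi_-\le\chi\le\chi_+$ on $\R$ and such that the functions
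$\Phi=\chi^{\nu+1}$ and $V(t)=t^2/(2\eta)-\Phi(t)$ satisfy
\[
V'\le-1+\eta\ \mbox{ on }(-\infty,1],\qquad
V'\ge2\ \mbox{ on }[2,\infty),\qquad
V\ge-1-3\eta\ \mbox{ on }\R.
\]}

\begin{proof}
Let $\Phi_0$ be the $C^1$ function which equals $\eta$ on $(-\infty,-\eta]$ and
whose derivative is $1+t/\eta$ on $[-\eta,1]$, affine on $[1,1+\eta]$ and zero
afterwards. Set $V_0(t)=t^2/(2\eta)-\Phi_0(t)$. Then $V_0'\le-1$ on $(-\infty,1]$,
$V_0'\ge-1$ on $[-\eta,1+\eta]$ and $V_0'\ge4$ on $[1+\eta,\infty)$. Hence
$V_0\ge V_0(-\eta)-(1+2\eta)=-1-\frac52\eta$.

The function $\chi_0=\Phi_0^{1/(\nu+1)}$ and its derivative are bounded and
uniformly continuous. Its convolutions with the Fej\'er kernels
$\frac\gamma\pi\sinc^2(\gamma t)$ are band-limited, take their values in the range
of $\chi_0$, and converge to $\chi_0$ uniformly together with their first
derivatives as $\gamma\to\infty$. We take one of them with $\gamma$ large enough.
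\end{proof}

Since $\Phi$ is band-limited, there is a constant $K_0\ge1$, depending only on
$\eta$ and $\nu$, such that
\begin{equation}\label{K0}
\eta^{-1}+\sup|\Phi^{(j+1)}|\le K_0^j\qquad(j\ge1).
\end{equation}
We call \emph{ramp} any smooth nondecreasing function $\psi_0:\R\to\R$ with
$\psi_0(0)=0$ and $\psi_0(1)\ge1$. Given a ramp and an integer $b\ge1$, we set
\[
\psi=\chi_+\,\beta^{2b}\,\psi_0,
\quad\mbox{where}\quad
\beta(s)=\frac{\int_0^s\sinc^2t\,dt}{\int_0^1\sinc^2t\,dt}.
\]
The function $\beta$ is odd, increasing and band-limited, and
$\beta'/\beta\ge\frac12\sinc^22\ge\frac1{10}$ on $(0,2]$. It follows that $\psi$ is
nondecreasing and that
\begin{equation}\label{psi}
\psi(0)=\psi'(0)=0,\qquad\psi(1)\ge\chi_+,\qquad
\psi'\ge\tfrac b5\,\psi\ \mbox{ on }(0,2].
\end{equation}
The link $h$ and the chain $F:\R^T\to\R$ are then defined by
\[
h(s,t)=\nu\,\psi(s)^{\nu+1}-(\nu+1)\,\psi(s)^\nu\chi(t),
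\qquad
F(y)=\frac{\|y\|^2}{2\eta}-\Phi(y_1)+\sum_{i=2}^Th(y_{i-1},y_i).
\]

\llem{l:chain}{The integer $b$ can be chosen, depending only on $\eta$ and $\nu$,
so that for every ramp and every $T\ge1$,
\[
F(0)-\inf F\le(1+3\eta)T,
\qquad\mbox{and}\qquad
\|\nabla F(y)\|\ge1-2\eta\ \mbox{ whenever }y_T\le1.
\]}

\begin{proof}
For $v>0$, the polynomial $\nu w^{\nu+1}-(\nu+1)w^\nu v$ has derivative
$\nu(\nu+1)w^{\nu-1}(w-v)$ with respect to $w$. As $\nu$ is odd, its minimum is
$-v^{\nu+1}$. Thus $h(s,t)\ge-\Phi(t)$ and
$F(y)\ge\sum_iV(y_i)\ge-(1+3\eta)T$. The first claim follows since $F(0)<0$.

Now set $\rho_1=1$ and $\rho_i=\psi(y_{i-1})/\chi(y_i)$ for $i\ge2$. Then
\begin{equation}\label{partial}
\partial_iF(y)=V'(y_i)+(1-\rho_i^\nu)\,\Phi'(y_i)+Z_i,
\end{equation}
where $Z_T=0$ and, for $i<T$,
\[
Z_i=\nu(\nu+1)\,\psi'(y_i)\,\psi(y_i)^{\nu-1}\chi(y_{i+1})\,(\rho_{i+1}-1).
\]
Let $C_\Phi=\sup|\Phi'|$. Choose $\theta>0$ such that
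$|1-\rho^\nu|\,C_\Phi\le\eta$ whenever $|\rho-1|\le\theta$, and then $b$ such that
$\frac b5\,\theta\chi_-^{\nu+1}\ge C_\Phi+2$. Let $i$ be the largest index for
which $|\rho_i-1|\le\theta$, so that the middle term in \eqref{partial} is at most
$\eta$ in modulus. There are three cases.

\smallskip\noindent
$\bullet$ If $i=T$, then $y_i\le1$ and $Z_i=0$, so that $\partial_iF\le-1+2\eta$.

\smallskip\noindent
$\bullet$ If $i<T$ and $\rho_{i+1}<1-\theta$, then $Z_i\le0$ and
$\psi(y_i)<\chi_+\le\psi(1)$. Hence $y_i<1$, and again $\partial_iF\le-1+2\eta$.

\smallskip\noindent
$\bullet$ If $i<T$ and $\rho_{i+1}>1+\theta$, then $Z_i\ge0$ and
$\psi(y_i)>\chi_-$, so that $y_i>0$. If $y_i\ge2$, we obtain
$\partial_iF\ge2-\eta$. Otherwise $V'(y_i)\ge-C_\Phi$, while \eqref{psi} gives
$Z_i\ge\frac b5\,\theta\chi_-^{\nu+1}\ge C_\Phi+2$. Once more
$\partial_iF\ge2-\eta$.
\end{proof}

\subsection{Hiding the chain in the noise}

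We keep this value of $b$ and define $\hs=(1+\kappa)\sigma/(1-3\eta)$. The chain is
now scaled so that its slope is about $\hs$ and its links have length $R$.

\llem{l:lower}{Suppose that $\kappa<1$, and that a ramp and a length $R\ge\delta$
satisfy
\begin{equation}\label{cond}
\frac{\hs}{R^j}\Big(K_0^j+2\sup_{\R^2}\|\nabla^{j+1}h\|\Big)\le L
\qquad\mbox{and}\qquad
\frac{2\hs}{R^{j-1}}\,\|\nabla^jh(0,0)\|\le\td
\end{equation}
for every integer $j$ with $1\le j\le p$. Then, even if $\vartheta_f=0$,
\[
N\ge T:=\Big\lfloor\frac{D}{(1+3\eta)\,\hs R}\Big\rfloor .
\]}

\begin{proof}
We may assume that $T\ge1$, and we take $n=2T$. Given orthonormal vectors
$u_1,\ldots,u_k$, we write $y_i=u_i^\top x/R$ and
\[
f_k(x)=\hs R\Big[\frac{\|x\|^2}{2\eta R^2}-\Phi(y_1)
+\sum_{i=2}^kh(y_{i-1},y_i)\Big].
\]
Consider any deterministic algorithm. When it requests its $k$-th evaluation
$(k<T)$ at $z_k$, we choose a unit vector $u_k$ orthogonal to $z_1,\ldots,z_k$ and
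to $u_1,\ldots,u_{k-1}$. We then answer with the value and derivatives of $f_k$ at
$z_k$. We stop when the algorithm returns a point $\tilde x$ or requests a $T$-th
evaluation at a point $\tilde x$. The orthonormal family $u_1,\ldots,u_T$ is
completed with vectors orthogonal to $\tilde x$ and to all the $z_k$, which is
possible because $n=2T$. Let $f=f_T$.

For a unit vector $d\in\R^T$ and $j\ge2$, we have
$\sum_i(d_{i-1}^2+d_i^2)^{j/2}\le2$. The $j$-th derivative of a sum of links
therefore has norm at most twice the largest norm for a single link. Together with
\eqref{K0} and the first part of \eqref{cond}, this shows that $f$ satisfies AS.2.
It satisfies AS.3 by Lemma~\ref{l:chain}, because $f(x)\ge\hs RF(y)$ with equality
at the origin.

At $z_k$ we have $y_k=\cdots=y_T=0$, so every link in $f-f_k$ is evaluated at
$(0,0)$. By \eqref{psi}, the value and the gradient which we supplied are exact for
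$f$. By the preceding paragraph and the second part of \eqref{cond}, the errors in
the higher derivatives are at most $\td$. All our answers thus satisfy
\eqref{noise} for $f$.

Finally, $u_T^\top\tilde x=0$, so that $y_T\le\delta/R\le1$ in the ball of radius
$\delta$ around $\tilde x$. In this ball,
\[
\|\nabla f(x)\|\ge\hs\|\nabla F(y)\|\ge(1-2\eta)\hs>(1+\kappa)\sigma .
\]
By Lemma~\ref{l:slope}(ii), $\tilde x$ violates \eqref{approx}. A correct
algorithm must therefore have requested a $T$-th evaluation.
\end{proof}

\subsection{Choosing the ramp}

It remains to find ramps which are very flat at the origin. The first one below is
elementary and gives the correct order of complexity for every $p$. The second is
built from a Coulomb wave function and gives the exact constant. From now on,
\[
J(\alpha)=\alpha-\sin\alpha\cos\alpha .
\]

\llem{l:ramps}{(i) For every integer $r\ge1$, there is a ramp such that
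$\psi_0\prec(8,21r)$ and $\psi_0'\prec(5,21r)$ on $\R$, and
$\psi_0^{(\ell)}(0)=0$ for $0\le\ell\le r$.

\smallskip
(ii) For every $\lambda\ge4$ and $\alpha\in(0,\pi/4]$, there is a ramp such that,
with $M=1100\,\lambda^2e^{2\lambda J(\alpha)}$,
\[
\psi_0\prec\big(M,\,2\lambda\cos^2\alpha\big)\ \mbox{ on }\R
\quad\mbox{and}\quad
\psi_0\prec\big(Me^{-\pi\lambda/2},\,2\lambda\cos^2\alpha\big)\ \mbox{ at }0.
\]}

\begin{proof}
The binomial tail
$Q(w)=\sum_{i=r+1}^{2r+1}\binom{2r+1}{i}w^i(1-w)^{2r+1-i}$ maps $[0,1]$ into
itself, is divisible by $w^{r+1}$ and is at least $\frac12$ on $[\frac12,1]$.
Define
\[
\psi_0(s)=5\int_0^s\sinc^2t\;Q(\sin^2\pi t)\,dt .
\]
Then $0\le\psi_0'\le5$, $|\psi_0|\le5\pi/2<8$, and $\psi_0$ vanishes at zero to the
required order. Since $\sinc^2t\ge0.8$ and $\sin^2\pi t\ge\frac12$ on
$[\frac14,\frac34]$, we have $\psi_0(1)\ge1$. Both $\psi_0$ and $\psi_0'$ are
entire of type at most $2+2\pi(2r+1)\le21r$, and Bernstein's inequality gives (i).
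Part (ii) is proved in the appendix.
\end{proof}

\subsection{Evaluation complexity}

We can now compare the upper and lower bounds. Define
\[
\Lambda=\min\Big[\log\frac{\sigma}{\td},\;p\Big(\frac\sigma L\Big)^{1/p}\Big],
\]
where the first entry is infinite if $\td=0$ and the second if $p=\infty$. If both
are infinite, then \eqref{err1} and Lemma~\ref{l:upper} with a large $\Delta$
confirm that one evaluation suffices.

\lthm{th:order}{There are universal constants $c,C>0$ such that, if
$\kappa\le\frac1{16}$, $256\,\td\le\sigma\le L$ and $\Lambda<\infty$, then
\[
\Big\lfloor c\,\frac{D}{\sigma\Lambda}\Big\rfloor\le N\le1+C\,\frac{D}{\sigma\Lambda}
\]
for every $p\le\infty$, every order $q\le p$ and every $\vartheta_f\ge0$.}

\begin{proof}
If $p$ is finite and $j$ achieves the minimum defining $\sigma$, then
\begin{equation}\label{deltap}
\sigma\ge\frac{L\delta^j}{\kappa\,j!}\ge16L\frac{\delta^p}{p!}.
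\end{equation}
For the upper bound, we choose $\omega=\frac14$ and
\[
\Delta=\min\Big[\log\frac{\sigma}{16\td},\;\Big(\frac{p!\,\sigma}{16L}\Big)^{1/p}\Big],
\]
with the same conventions as for $\Lambda$. Then $\Delta\ge\delta$ by
\eqref{deltap} and $\delta\le1$. Moreover $\Delta\ge\Lambda/(16e)$, because
$\sigma\ge256\,\td$ and $p!\ge(p/e)^p$. The right-hand side of \eqref{err1} is at
most $\sigma/4$ for $t=\Delta$. Since
$\delta\lfloor\Delta/\delta\rfloor\ge\Delta/2$, Lemma~\ref{l:upper} gives the
result.

For the lower bound, we take $\eta=\frac14$, $\nu=1$ and the ramp of
Lemma~\ref{l:ramps}(i). Each first partial derivative of $h$ is a fixed polynomial
in $\psi_0$, $\psi_0'$ and band-limited functions which do not depend on $r$. By
\eqref{leibniz} and $\hs\le5\sigma$, there is thus a universal constant $C_0\ge1$
such that
\[
\hs\big(K_0^j+2\sup\|\nabla^{j+1}h\|\big)\le\sigma(C_0r)^j\qquad(j\ge1).
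\]
In addition, $\nabla^jh(0,0)=0$ for $j\le r$, because $\psi_0(s)$ is a factor of
$h(s,t)$.

\smallskip\noindent
$\bullet$ If $\Lambda=p(\sigma/L)^{1/p}$, let $r=p$ and $R=C_0\Lambda$. Then
$R\ge\delta$ by \eqref{deltap}. The first left-hand side in \eqref{cond} is at most
$\sigma(L/\sigma)^{j/p}\le L$, and the second is zero.

\smallskip\noindent
$\bullet$ If $\Lambda=\log(\sigma/\td)$, let $r=\lceil\Lambda\rceil$ and
$R=eC_0r\ge\delta$. The first left-hand side is at most $\sigma e^{-j}\le L$. The
second is zero for $j\le r$, and at most
$\sigma e^{1-j}\le\sigma e^{-r}\le\td$ for $j>r$.

\smallskip\noindent
In both cases $R\le2eC_0\Lambda$, and Lemma~\ref{l:lower} concludes the proof.
\end{proof}

Before stating the main result, we solve the maximization problem in
\eqref{Gamma} for $a>1$. The derivative of $(4a\alpha/\pi-1)\cot\alpha$ is
$\big(1-\frac{4a}\pi J(\alpha)\big)/\sin^2\alpha$, and $J$ increases from $0$ to
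$\frac\pi4-\frac12$ on $[0,\frac\pi4]$. The maximizer $\alpha_*$ is therefore
unique, and
\begin{equation}\label{cases}
\begin{array}{lll}
\alpha_*=\dfrac\pi4, & \Gamma(a)=a-1, & \mbox{if } a\le\dfrac{\pi}{\pi-2},\\[2ex]
J(\alpha_*)=\dfrac{\pi}{4a},\quad & \Gamma(a)=\dfrac{4a}{\pi}\cos^2\alpha_*>a-1,\quad
& \mbox{if } a>\dfrac{\pi}{\pi-2}.
\end{array}
\end{equation}
Set $\mu=2(a-1)$ in the first case and $\mu=4a/\pi$ in the second. Direct
substitution shows that, in both,
\begin{equation}\label{mu}
\mu J(\alpha_*)\le1,\qquad
\mu\Big(\frac\pi4-J(\alpha_*)\Big)=a-1,\qquad
\mu\cos^2\alpha_*=\Gamma(a).
\end{equation}

\lthm{th:exact}{Fix $L,D>0$ and $a>1$. Let the other parameters vary so that
\[
\sigma\to0,\qquad\kappa\to0,\qquad\frac{\log\td}{\log\sigma}\to a,
\qquad\frac{p}{|\log\sigma|}\to\infty,
\]
where $p=\infty$ is allowed and $q\le p$ and $\vartheta_f\ge0$ are arbitrary. Then
\[
N=(1+o(1))\,\frac{D}{\Gamma(a)\,\sigma\,|\log\sigma|},
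\]
with $\Gamma(a)$ given by \eqref{cases}. Algorithm~3.1 attains this complexity for
suitable $\Delta$ and $\omega$.}

\begin{proof}
Write $B=|\log\sigma|$ and fix $\eta\in(0,\frac14]$.

We start with the upper bound. Let $\omega=\eta$ and $\Delta=(1-\eta)\Gamma(a)B$,
and fix $\tau\in(0,1]$ such that $(1-\eta)(\tan\alpha_*+2\tau)<\tan\alpha_*$. Since
$p/B\to\infty$, the conditions for \eqref{err2} eventually hold. For
$\alpha=\alpha_*$ and $t=\Delta$, its right-hand side is $\sigma^{c_*+o(1)}$, where
\[
c_*=\frac{4a\alpha_*}{\pi}-(1-\eta)(\tan\alpha_*+2\tau)\Gamma(a)
>\frac{4a\alpha_*}{\pi}-\Gamma(a)\tan\alpha_*=1 .
\]
It is thus eventually smaller than $\omega\sigma$. Lemma~\ref{l:upper} and the
inequality $\delta\lfloor\Delta/\delta\rfloor\ge\Delta-1$ now give
\begin{equation}\label{limsup}
\limsup\frac{N\sigma B}{D}\le\frac{1}{(1-2\eta)(1-\eta)\Gamma(a)}.
\end{equation}

For the lower bound, fix $\alpha\in(0,\alpha_*)$. By \eqref{mu}, every
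sufficiently large odd $\nu$ satisfies
\begin{equation}\label{strict}
\Big(1+\frac1\nu\Big)\mu J(\alpha)<1,
\quad\mbox{and moreover}\quad
\mu\Big(\frac\pi4-J(\alpha)\Big)>a-1 .
\end{equation}
Fix such a $\nu$ and use the ramp of Lemma~\ref{l:ramps}(ii) with
$\lambda=\mu B/(2\nu)$. With $M_0=Me^{-\pi\lambda/2}$, we have
\[
M^\nu=\sigma^{-\mu J(\alpha)+o(1)}
\quad\mbox{and}\quad
M_0^\nu=\sigma^{\mu(\pi/4-J(\alpha))+o(1)},
\]
so that eventually $M_0\le1\le M$. The link $h$ is the sum of $\psi_0^{\nu+1}$ and
$\psi_0^\nu$, each multiplied by a product of fixed band-limited functions. By
\eqref{leibniz}, there is a constant $K\ge K_0$, depending only on $\eta$ and
$\nu$, such that
\[
h\prec(KM^{\nu+1},R)\ \mbox{ on }\R^2
\quad\mbox{and}\quad
h\prec(KM_0^\nu,R)\ \mbox{ at }(0,0),
\]
where
\[
R=2(\nu+1)\lambda\cos^2\alpha+K=\Big(1+\frac1\nu\Big)\mu B\cos^2\alpha+K\ge\delta .
\]
For this $R$ and every $j$, the two left-hand sides in \eqref{cond} are bounded
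respectively by
\[
\hs\,(1+2KRM^{\nu+1})=\sigma^{1-(1+1/\nu)\mu J(\alpha)+o(1)}
\quad\mbox{and}\quad
2\hs KRM_0^\nu=\sigma^{1+\mu(\pi/4-J(\alpha))+o(1)}.
\]
By \eqref{strict}, the first bound tends to zero and the second is $o(\td)$.
Lemma~\ref{l:lower} therefore applies eventually, and
\begin{equation}\label{liminf}
\liminf\frac{N\sigma B}{D}\ge
\frac{1-3\eta}{(1+3\eta)(1+1/\nu)\,\mu\cos^2\alpha}.
\end{equation}
We finally let $\nu\to\infty$, $\alpha\to\alpha_*$ and $\eta\to0$. By \eqref{mu},
the right-hand sides of \eqref{limsup} and \eqref{liminf} both tend to
$1/\Gamma(a)$.
\end{proof}

\noindent
These theorems call for four comments.

First, Theorem~\ref{th:order} separates two regimes. For fixed $p$ and $q$, equal
tolerances $\epsilon_j=\epsilon$ and $\delta$ a small multiple of $\epsilon$, we
have $\sigma\asymp\epsilon^q$ and $N\asymp\epsilon^{-q(p+1)/p}$ as $\epsilon\to0$.
For $p=q$, this is the order $\epsilon^{-(q+1)}$ of \cite{BGMT}, and noise below
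$\sigma/256$ does not affect it. If instead $p\ge\log(L/\td)$, then $\Lambda$ is
within a factor $e$ of $\log(\sigma/\td)$. Additional derivatives then improve $N$
by at most a constant factor, and $N$ is inversely proportional to the number of
digits separating the tolerance from the noise. The case $q=1$, $\td=0$ also shows
that, for deterministic methods of degree $p$, the factor multiplying
$DL^{1/p}\epsilon^{-(p+1)/p}$ in the optimal bound is of order exactly $1/p$.

Second, the Taylor model built directly from the noisy derivatives also satisfies
\eqref{err1}. In the setting of Theorem~\ref{th:exact}, using it in Algorithm~3.1
allows a radius $(a-1-o(1))|\log\sigma|$. This is asymptotically optimal among all
deterministic methods if $a\le\pi/(\pi-2)$. Beyond this threshold, errors of size
$\td$ in all derivatives cannot add up coherently without contradicting AS.2, and
compatible models exploit this fact. The ratio $\Gamma(a)/(a-1)$ is about $1.03$
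for $a=5$ and $1.09$ for $a=10$, and it tends to $4/\pi$ as $a\to\infty$. The
numerical example of \cite{BGMT}, with precision $10^{-15}$ and tolerance
$10^{-5}$, gives $a=3$ when read for $q=1$. This is just past the threshold, and
$\Gamma(3)\approx2.002$.

Third, for finite $p$ a compatible model may be replaced by its own Taylor
polynomial of degree $p$. The additional gradient error $L\Delta^p/p!$ is
$o(\sigma)$ in Theorem~\ref{th:exact}. An optimal model is thus an ordinary Taylor
model in which each measured derivative has been corrected by at most $\td$.

Finally, for $p=\infty$ both theorems remain true on the larger class of
real-analytic functions which satisfy AS.3, and AS.2 for $j\le q$ only. The lower
bounds are inherited. For the upper bounds, choose $m$ real-analytic with an
$L$-Lipschitz gradient and derivatives within $\td$ of the data. Then $f-m$
coincides with its Taylor series at $x$, which converges everywhere, and
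\eqref{err1} follows. Moreover, $\widehat E(w)=\sum_jE^{(j)}(0)w^{-j-1}$ for
$\operatorname{Re}w>1$, and hence by analytic continuation for
$\operatorname{Re}w>0$ and $|w|>1$. This gives \eqref{outer}, and the rest of the
argument is unchanged.

\section{Conclusions and Perspectives}\label{s:concl}

When derivatives of high degree are available, intrinsic noise determines how far
a single evaluation can be trusted, and thereby the evaluation complexity. We have
found this complexity up to universal constants for every degree. For large
degrees we have also found its leading constant, and the noise level below which
Taylor models can be improved.

Several questions are left open. Our lower bounds concern deterministic methods
and use a dimension proportional to the number of evaluations. For $q>1$, they
assume that the optimality radius is prescribed. We have not determined the
leading constant when $p$ is a fixed multiple of $|\log\sigma|$, in which case
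truncation and noise both matter. It would also be useful to treat noise levels
which grow with the degree of the derivative, for which the half-disc in the proof
of Lemma~\ref{l:model} would have to be replaced.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{AS} M.~Abramowitz and I.~A. Stegun.
{\em Handbook of Mathematical Functions}. National Bureau of Standards, 1964.

\bibitem{Arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, A.~Sekhari,
and K.~Sridharan. Second-order information in non-convex stochastic optimization:
power and limitations. arXiv:2006.13476, 2020.

\bibitem{BDM} D.~Batenkov, L.~Demanet, and H.~N. Mhaskar.
Stable soft extrapolation of entire functions. arXiv:1806.09749, 2018.

\bibitem{BGMT} S.~Bellavia, G.~Gurioli, B.~Morini, and Ph.~L. Toint.
The impact of noise on evaluation complexity: the deterministic trust-region case.
arXiv:2104.02519, 2021.

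\bibitem{BCS} A.~S. Berahas, L.~Cao, and K.~Scheinberg.
Stochastic and noisy oracles in smooth continuous optimization.
arXiv:2610.41086, 2026.

\bibitem{Birgin} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'{\i}nez, S.~A. Santos,
and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained nonlinear
optimization using high-order regularized models.
{\em Mathematical Programming}, 163:359--368, 2017.

\bibitem{Boas} R.~P. Boas. {\em Entire Functions}. Academic Press, 1954.

\bibitem{CBS} L.~Cao, A.~S. Berahas, and K.~Scheinberg.
First- and second-order high probability complexity bounds for trust-region
methods with noisy oracles. arXiv:2205.03667, 2022.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I.
{\em Mathematical Programming}, 184:71--120, 2020.

\bibitem{CGTstrong} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
Strong evaluation complexity bounds for arbitrary-order optimization of nonconvex
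nonsmooth composite functions. arXiv:2001.10802, 2020.

\bibitem{CGTtr} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint.
Strong evaluation complexity of an inexact trust-region algorithm for
arbitrary-order unconstrained nonconvex optimization. arXiv:2011.00854, 2020.

\bibitem{DT} L.~Demanet and A.~Townsend. Stable extrapolation of analytic functions.
{\em Foundations of Computational Mathematics}, 19:297--331, 2019.

\bibitem{MR} C.~A. Micchelli and T.~J. Rivlin. A survey of optimal recovery.
In {\em Optimal Estimation in Approximation Theory}, pages 1--54. Plenum, 1977.

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin.
{\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Ransford} T.~Ransford. {\em Potential Theory in the Complex Plane}.
Cambridge University Press, 1995.

\bibitem{SB} A.~Shyam and B.~Bullins. On the limits of biased derivative
information for nonconvex stochastic optimization. arXiv:2606.19553, 2026.

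\bibitem{SN} S.~Sun and J.~Nocedal. A trust region method for the optimization of
noisy functions. arXiv:2201.00973, 2022.

\bibitem{Tref} L.~N. Trefethen. Quantifying the ill-conditioning of analytic
continuation. {\em BIT Numerical Mathematics}, 60:901--915, 2020.

\end{thebibliography}}

\appendix
\section{Details of the proof of Lemma~\ref{l:ramps}}

We prove part (ii). Using the principal branch of the power, define
\[
v(\xi)=\Big(\frac{1-\xi}{1+\xi}\Big)^{i\lambda/2}
\quad\mbox{and}\quad
g(t)=\int_{-1}^1e^{it\xi}\,v(\xi)\,d\xi .
\]
Up to normalization, $t\,g(t)$ is the regular Coulomb wave function of angular
momentum zero \cite[Chapter~14]{AS}. We derive the estimates we need directly.

\medskip\noindent{\bf Upper bounds.}
On $(-1,1)$ we have $|v|=1$ and $v(-\xi)=\overline{v(\xi)}$. Hence $g$ is real on
$\R$ and, using Plancherel's identity,
\begin{equation}\label{g1}
g\prec(2,1)\ \mbox{ on }\R
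\quad\mbox{and}\quad
\int_\R g^2=4\pi .
\end{equation}
The function $v$ is holomorphic and bounded in the unit disc, and continuous up to
the boundary except at $\pm1$. On the lower unit semicircle, $(1-\xi)/(1+\xi)$ has
argument $\pi/2$, so that $|v|=e^{-\pi\lambda/4}$. Moving the path in
$g^{(\ell)}(0)=\int_{-1}^1(i\xi)^\ell v(\xi)\,d\xi$ to this semicircle shows that
\begin{equation}\label{g2}
g\prec(\pi e^{-\pi\lambda/4},1)\ \mbox{ at }0 .
\end{equation}

\medskip\noindent{\bf Lower bound.}
The substitution $\xi=\tanh s$ gives
\[
g(0)=\int_\R\frac{e^{-i\lambda s}}{\cosh^2s}\,ds
=\frac{\pi\lambda}{\sinh(\pi\lambda/2)}\ge2\pi\lambda\,e^{-\pi\lambda/2}.
\]
Since $(1-\xi^2)v'=-i\lambda v$, an integration by parts yields
\[
t\,(g''+g)=i\int_{-1}^1e^{it\xi}\big[(1-\xi^2)v\big]'\,d\xi=-2g'+\lambda g .
\]
The function $Y(t)=t\,g(t)$ therefore solves
\[
Y''=PY,\qquad P(t)=\frac\lambda t-1,\qquad Y(0)=0,\qquad Y'(0)=g(0)>0 .
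\]
As $P>0$ on $(0,\lambda)$, the function $Y$ is positive, increasing and convex on
this interval. In particular,
$Y(1/\lambda)\ge g(0)/\lambda\ge2\pi e^{-\pi\lambda/2}$. The quantity
$(Y')^2-PY^2$ tends to $g(0)^2$ at zero and has derivative $-P'Y^2\ge0$. Hence
$Y'\ge\sqrt P\,Y$ on $(0,\lambda)$.

The substitution $t=\lambda\cos^2u$ shows that
$\int_{\lambda\cos^2\theta}^\lambda\sqrt P=\lambda J(\theta)$ for
$0\le\theta\le\pi/2$, and thus $\int_0^\lambda\sqrt P=\pi\lambda/2$. We also have
$\int_0^{1/\lambda}\sqrt P\le2$. Consequently, for $1/\lambda\le t\le\lambda$,
\[
Y(t)\ge Y(1/\lambda)\exp\Big(\int_{1/\lambda}^t\sqrt P\Big)
\ge2\pi e^{-2}\exp\Big(-\int_t^\lambda\sqrt P\Big).
\]
Let $t_*=\lambda\cos^2\alpha\ge\lambda/2$. Because $\lambda\ge4$, every
$t\in[t_*-1,t_*]$ satisfies $t\ge\lambda/4$ and $\sqrt{P(t)}<2$. On this interval,
\begin{equation}\label{g3}
g(t)\ge\frac{Y(t)}{\lambda}\ge\frac{2\pi e^{-4}}{\lambda}\,e^{-\lambda J(\alpha)}
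\ge\frac{e^{-\lambda J(\alpha)}}{9\lambda}.
\end{equation}

\medskip\noindent{\bf The ramp.}
Let $G(t)=\int_0^tg^2$. By \eqref{g1}, \eqref{g2} and \eqref{leibniz}, we have
$G\prec(4\pi,2)$ on $\R$ and $G\prec(4\pi e^{-\pi\lambda/2},2)$ at zero. By
\eqref{g3}, $G(t_*)\ge e^{-2\lambda J(\alpha)}/(81\lambda^2)$. The function
\[
\psi_0(s)=\frac{G(t_*s)}{G(t_*)}
\]
is a ramp, and it satisfies the two announced bounds because $324\pi<1100$.
\hfill$\Box$

\end{document}
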